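# A short proof of the joint moderate deviation principle for empirical and bootstrap measures

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 62G09.

*Key words and phrases.* moderate deviations, bootstrap, empirical measure, Poisson comparison.

**Abstract**

We give a short proof of Ermakov's moderate deviation principle for an empirical measure and its bootstrap, under local alternatives and in a topology generated by unbounded test functions. No theorem of large deviation theory is used. The test functions satisfy Ermakov's tail conditions and are square integrable. The original proof also uses square integrability, treating it as a consequence of the tail condition. We show that this implication holds for speeds of order at least $\log\log n$ and can fail for slower speeds. For a nonatomic law, the principle is false without square integrability.

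## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations in a Hausdorff space $S$ with its Borel $\sigma$-field, and let $\hat P_n$ be their empirical measure. Draw $X_1^*,\dots,X_n^*$ from the observations with replacement, and let $P_n^*$ be the empirical measure of the new sample. The bootstrap estimates the law of $\hat P_n-P$, where $P$ is the underlying distribution, by that of $P_n^*-\hat P_n$. To compare the two at small significance levels one needs the moderate deviations of the pair. Ermakov (2004, Theorem 2.1) described them, allowing unbounded test functions and a sampling law $P_n$ that approaches $P$. The purpose of this paper is to prove that theorem by elementary means.

Moderate deviations of $\hat P_n$ alone were studied by Borovkov and Mogulskii (1980) and Arcones (2003). For large deviations of the bootstrap see Chaganty (1997) and Trashorras and Wintenberger (2014). Ermakov (2012) restates the joint principle under modified assumptions. The closest other results concern particle systems, of which the bootstrap is a special case. Douc, Guillin and Najim (2005) treat fixed test functions. Del Moral, Hu and Wu (2012) cover the case of bounded test functions, a Polish space and $P_n=P$.

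Ermakov (2004) and Del Moral, Hu and Wu (2012) find the exact asymptotics of a Laplace transform, apply the Gärtner–Ellis theorem and pass to a projective limit. With unbounded functions the first step is laborious. The conditional Laplace transform of the bootstrap sample is not a product over the observations, so its expansion contains powers of the sample mean. Ermakov controls these by splitting the sample space, applying Hölder's inequality and invoking the moderate deviation theorem of Arcones.

We never compute these asymptotics. For the upper bound, the inequality $x\le e^{x-1}$ dominates the Laplace transform by a product, and a one-dimensional integral remains. One application of the Riesz theorem then passes from half-spaces to closed sets. For the lower bound, we tilt both samples by bounded functions and use Chebyshev's inequality.

The individual devices are classical. The inequality above is the usual comparison of multinomial with Poisson variables; on Poissonizing the bootstrap see van der Vaart and Wellner (1996, Section 3.6). Covering by half-spaces is standard (Dembo and Zeitouni (1993), Section 4.5), and Ermakov (2012) uses it for the conditional principle. Our covering lemma adapts the ultrafilter proof of the Banach–Alaoglu theorem and is close in spirit to de Acosta (1994). The change of measure goes back to Cramér, and the truncation level is Ermakov's. The simplification comes from combining these devices so that only a one-sided Laplace estimate is needed.

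We write $\mu f=\int f\,d\mu$. The measure with density $u$ with respect to $\mu$ is $u\mu$, the variation of a signed measure $G$ is $|G|$, and $\chi$ denotes an indicator. Constants $C$ do not depend on $n$ and may change from one occurrence to the next.

## 2. Main Results

Fix a probability measure $P$ and positive numbers $b_n$ with
$$b_n\to0,\qquad a_n:=nb_n^2\to\infty,\qquad b_{n+1}/b_n\to1.$$
Let $\Phi$ be a set of measurable real functions that contains all bounded ones. We require of each $f\in\Phi$ that
$$\lim_{n\to\infty}a_n^{-1}\log\big(nP(|f|>b_n^{-1})\big)=-\infty \tag{2.1}$$
and
$$Pf^2<\infty. \tag{2.2}$$

Let $\Lambda_{0\Phi}$ be the space of finite signed measures $G$ with $G(S)=0$ and $\Phi\subset L^1(|G|)$. It carries the $\tau_\Phi$-topology, generated by the maps $G\mapsto Gf$, $f\in\Phi$. The space $\Lambda_{0\Phi}^2$ of pairs $\bar G=(G_2,G_1)$ carries the product topology.

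Put $\rho_0^2(G)=\frac12Pu^2$ if $G=uP$, and $\rho_0^2(G)=\infty$ if $G$ is not absolutely continuous with respect to $P$. The rate function is
$$\rho_{0b}^2(\bar G)=\rho_0^2(G_2)+\rho_0^2(G_1).$$
Its value on a set means its infimum over that set.

The observations have law $P_n$, subject to Ermakov's assumptions.

**A.** $P_n=P+b_nH_n$ is a probability measure, where $H_n,H\in\Lambda_{0\Phi}$ and $H_n\to H$ in the $\tau_\Phi$-topology.

**A1.** $\sup_n H_nf^2<\infty$ for each $f\in\Phi$.

**B1.** $a_n^{-1}\log\big(nb_n|H_n|(|f|>b_n^{-1})\big)\to-\infty$ for each $f\in\Phi$.

We realize the bootstrap as $X_i^*=X_{J_i}$, with $J_i$ independent, uniform on $\{1,\dots,n\}$ and independent of the observations. The joint law is $\mathbf P_n$, with expectation $\mathbf E_n$. For nonmeasurable events, lower bounds refer to inner probability and upper bounds to outer probability. Put $\tilde H=(0,H)$.

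**Theorem 2.1.** *Assume (2.1), (2.2),* A, A1 *and* B1. *Then, for every $\bar\Omega_0\subset\Lambda_{0\Phi}^2$,*
$$\liminf_{n\to\infty}a_n^{-1}\log\mathbf P_n\big((P_n^*-\hat P_n,\ \hat P_n-P)\in b_n\bar\Omega_0\big)\ge-\rho_{0b}^2\big(\mathrm{int}(\bar\Omega_0-\tilde H)\big), \tag{2.3}$$
$$\limsup_{n\to\infty}a_n^{-1}\log\mathbf P_n\big((P_n^*-\hat P_n,\ \hat P_n-P)\in b_n\bar\Omega_0\big)\le-\rho_{0b}^2\big(\mathrm{cl}(\bar\Omega_0-\tilde H)\big). \tag{2.4}$$

**Remark 2.1.** Condition (2.2) is not listed among the hypotheses in Ermakov (2004). It appears there as formula (4.1), deduced from the tail condition by reference to Eichelsbacher and Löwe (2003), and the proof relies on it. If $\liminf a_n/\log\log n>0$, then (2.1) does imply (2.2), by Example 3.1. For slower speeds the implication can fail, and the statement without (2.2) is false, by Example 3.2. So (2.2) has to be made explicit.

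**Remark 2.2.** The proof of Theorem 2.1 uses neither $b_{n+1}/b_n\to1$ nor Ermakov's further requirement that $P+b_nH$ be a probability measure. Conditions (2.1) and B1 enter only the upper bound.

The same argument gives Theorem 2.2 of Ermakov (2004), on bootstrap samples of a different size.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $P_k^*$ be the empirical measure of $k=k(n)$ bootstrap draws, where $k/n\to\nu\in(0,\infty)$. Then (2.3) and (2.4) hold for $P_k^*$ with the rate function $\nu\rho_0^2(G_2)+\rho_0^2(G_1)$.*

The next result shows that (2.2) costs no generality when $P$ is nonatomic.

**Proposition 2.3.** *Let $P$ be nonatomic, let $\Phi\subset L^1(P)$, and assume* A. *If (2.3) and (2.4) hold for every $\bar\Omega_0$, then every $f\in\Phi$ satisfies (2.2).*

Theorem 2.1 is proved in Section 4, which is independent of Sections 3 and 5. The other two statements are proved in Section 5.

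## 3. Examples

The two examples concern the relation between (2.1) and (2.2).

**Example 3.1. Speeds of order at least $\log\log n$.** Suppose that $a_n\ge c\log\log n$ for some $c>0$ and all large $n$, and let $f$ satisfy (2.1). For large $t$, let $n$ be the last index with $b_n^{-1}\le t$. Since $b_{n+1}/b_n\to1$, we have $n\ge b_n^{-2}\ge t^2/4$. By (2.1),
$$P(|f|>t)\le P(|f|>b_n^{-1})\le\frac1{n\log^2n}\le\frac{C}{t^2\log^2t}.$$
Hence $Pf^2<\infty$.

**Example 3.2. A slower speed.** Let $S=\mathbb R$ and $P((t,\infty))=e^2/(t^2\log t)$ for $t\ge e$. Take $H_n=H=0$, and $a_n=\log\log\log n$ for large $n$. For $f(x)=x$ we have $P|f|<\infty$, $Pf^2=\infty$ and
$$\log\big(nP(|f|>b_n^{-1})\big)=\log\frac{e^2a_n}{\log b_n^{-1}}\sim-\log\log n.$$
Thus $f$ satisfies (2.1), while A, A1 and B1 are trivial. By Proposition 2.3, the principle fails when $\Phi$ consists of $f$ and the bounded measurable functions.

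## 4. Proof of Theorem 2.1

Write $b=b_n$ and
$$Z_n=b^{-1}(P_n^*-\hat P_n,\ \hat P_n-P)-\tilde H.$$
The event in the theorem is $\{Z_n\in\bar\Omega_0-\tilde H\}$. So we need the upper bound for $\{Z_n\in F\}$ with $F$ closed, and the lower bound for $\{Z_n\in U\}$ with $U$ open. Both use the following form of dominated convergence.

**Lemma 4.1.** *Let $f_1,\dots,f_m\in\Phi$ and $w=(f_1^2+\dots+f_m^2)^{1/2}$. If $\phi$ is measurable and $|\phi|\le Cw^2$, then $P_n\phi\to P\phi$.*

**Proof.** By A, $P_n\psi\to P\psi$ for bounded $\psi$. Truncation then gives $\liminf P_n\psi\ge P\psi$ for every measurable $\psi\ge0$. Apply this to $\psi=Cw^2\pm\phi$, and use $\limsup P_nw^2\le Pw^2<\infty$, which follows from A1 and (2.2). ∎

**The upper bound.** Let $T$ be the linear space of pairs $h=(g,f)$, where $f$ and $g$ lie in the linear span of $\Phi$ and $Pf=Pg=0$. Put
$$\|h\|^2=Pg^2+Pf^2,\qquad\langle\bar G,h\rangle=G_2g+G_1f.$$
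Elements of $\Lambda_{0\Phi}$ vanish on constants, so the maps $\langle\cdot,h\rangle$, $h\in T$, generate the topology of $\Lambda^2_{0\Phi}$.

**Lemma 4.2.** *For $h\in T$ and $c\in\mathbb R$,*
$$\limsup_{n\to\infty}a_n^{-1}\log\mathbf P_n(\langle Z_n,h\rangle>c)\le\tfrac12\|h\|^2-c.$$

**Lemma 4.3.** *Let $F$ be closed, $r>0$ and $r^2/2<\rho_{0b}^2(F)$. Then $F$ is covered by finitely many half-spaces $\{\langle\cdot,h\rangle>r^2\}$ with $h\in T$ and $\|h\|\le r$.*

The two lemmas and the union bound give $\limsup a_n^{-1}\log\mathbf P_n(Z_n\in F)\le-r^2/2$. Letting $r^2/2$ increase to $\rho_{0b}^2(F)$ proves (2.4). If $\rho_{0b}^2(F)=0$, there is nothing to prove.

**Proof of Lemma 4.2.** Let $h=(g,f)$, with $f$ and $g$ linear combinations of $f_1,\dots,f_m\in\Phi$. With $w$ as in Lemma 4.1, we have $|f|+|g|\le Cw$. Put
$$D_n=\{\max_j|f_j|\le b^{-1}\}\subset S,\qquad E_n=\{X_1,\dots,X_n\in D_n\}.$$
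Since $P_n\le P+b|H_n|$, conditions (2.1) and B1 give
$$a_n^{-1}\log\mathbf P_n(E_n^c)\to-\infty. \tag{4.1}$$

By the inequality $x\le e^{x-1}$,
$$\mathbf E_n\big[e^{nbP_n^*g}\,\big|\,X_1,\dots,X_n\big]=(\hat P_ne^{bg})^n\le\prod_{i=1}^n\exp\{e^{bg(X_i)}-1\}. \tag{4.2}$$
As $a_n\langle Z_n,h\rangle=nbP_n^*g+nb\hat P_n(f-g)-a_nHf$, independence of the $X_i$ yields
$$\mathbf E_n\big[e^{a_n\langle Z_n,h\rangle}\chi(E_n)\big]\le e^{-a_nHf}(P_n\psi_n)^n,\qquad\psi_n=\chi(D_n)\exp\{bf+e^{bg}-1-bg\}. \tag{4.3}$$

On bounded subsets of the plane, Taylor's formula gives
$$\exp\{x+e^y-1-y\}\le1+x+\tfrac12(x^2+y^2)+C(|x|+|y|)^3.$$
On $D_n$ we have $bw\le\sqrt m$, and therefore
$$\psi_n\le1+bf+\tfrac12b^2(f^2+g^2)+Cb^2w^2\min(1,bw). \tag{4.4}$$
Outside $D_n$ this also holds, because $\psi_n=0$ there and $1+x+x^2/2>0$.

Integrate (4.4) with respect to $P_n$. By A, $P_nf=bH_nf=b(Hf+o(1))$. By Lemma 4.1, $P_n(f^2+g^2)\to\|h\|^2$ and, for every $\epsilon>0$,
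$$\limsup_{n\to\infty}P_n\big[w^2\min(1,bw)\big]\le P\big[w^2\min(1,\epsilon w)\big].$$
The right side tends to zero with $\epsilon$. Hence
$$P_n\psi_n\le1+b^2\big(Hf+\tfrac12\|h\|^2+o(1)\big),$$
and the expectation in (4.3) is at most $\exp\{a_n(\frac12\|h\|^2+o(1))\}$. Markov's inequality and (4.1) complete the proof. ∎

**Proof of Lemma 4.3.** Suppose that no finite cover exists. Then the sets
$$F_h=\{\bar G\in F:\langle\bar G,h\rangle\le r^2\},\qquad h\in T,\ \|h\|\le r,$$
have the finite intersection property, so they all belong to some ultrafilter $\mathcal U$ on $F$.

If $h\in T$ and $t>\|h\|$, then $|\langle\bar G,h\rangle|\le rt$ on the set $F_{rh/t}\cap F_{-rh/t}\in\mathcal U$. Hence the limit $\ell(h)=\lim_{\mathcal U}\langle\bar G,h\rangle$ exists, is linear in $h$, and satisfies $|\ell(h)|\le r\|h\|$. Apply the Riesz theorem in the closure of $T$ in $L^2(P)\times L^2(P)$. It gives $u$ and $v$ such that
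$$\ell(g,f)=P(vg)+P(uf),\qquad Pu=Pv=0,\qquad Pv^2+Pu^2\le r^2.$$
By (2.2) and the Cauchy–Schwarz inequality, the pair $(vP,uP)$ belongs to $\Lambda_{0\Phi}^2$. It is the limit of $\mathcal U$, so it lies in $F$. Its rate is at most $r^2/2$, a contradiction. ∎

**The lower bound.** Let $U$ be open and let $\bar G=(vP,uP)\in U$ have finite rate. It suffices to show that
$$\liminf_{n\to\infty}a_n^{-1}\log\mathbf P_n(Z_n\in U)\ge-\rho_{0b}^2(\bar G). \tag{4.5}$$
We have $Pu=Pv=0$, and we may assume that $u$ and $v$ are bounded. Indeed, their recentred truncations converge in $L^2(P)$. The rates then converge and, by (2.2), the corresponding pairs converge to $\bar G$ in $\Lambda^2_{0\Phi}$.

For a probability measure $\mu$, put $\mu^u=(1+b(u-\mu u))\mu$. For large $n$, uniformly in $\mu$, this is a probability measure whose density lies between $1/2$ and $2$. Define $\mu^v$ likewise. Let $\mathbf Q_n=R_n\mathbf P_n$, where
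$$R_n=\prod_{i=1}^n\big(1+b(u(X_i)-P_nu)\big)\prod_{i=1}^n\big(1+b(v(X_i^*)-\hat P_nv)\big).$$
Under $\mathbf Q_n$ the $X_i$ are independent with law $P_n^u$. Given these, the $X_i^*$ are independent with law $\hat P_n^v$.

**Lemma 4.4.** *For each $f\in\Phi$, in $\mathbf Q_n$-probability,*
$$b^{-1}(\hat P_n-P_n)f\to P(uf),\qquad b^{-1}(P_n^*-\hat P_n)f\to P(vf).$$
*In particular, $\hat P_nf\to Pf$ and $P_n^*f\to Pf$.*

**Proof.** Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu^u$. Since $\mu^u\phi=\mu\phi+b\,\mathrm{cov}_\mu(u,\phi)$ and $\mu^u\le2\mu$,
$$E\big[b^{-1}(\hat\mu-\mu)\phi-\mathrm{cov}_\mu(u,\phi)\big]^2\le2a_n^{-1}\mu\phi^2. \tag{4.6}$$

First take $\mu=P_n$ and any measurable $\phi$ with $|\phi|\le C(1+|f|)$. Lemma 4.1, with $w^2=1+f^2$, shows that $P_n\phi\to P\phi$, $P_n\phi^2=O(1)$ and $\mathrm{cov}_{P_n}(u,\phi)\to P(u\phi)$. Hence $b^{-1}(\hat P_n-P_n)\phi\to P(u\phi)$ in probability, which includes the first assertion. It also gives $\hat P_n\phi\to P\phi$. Choosing $\phi=v$, $f$ and $vf$, we get $\mathrm{cov}_{\hat P_n}(v,f)\to P(vf)$ in probability.

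Now apply (4.6) conditionally on the observations, with $\mu=\hat P_n$, $\phi=f$ and $v$ in place of $u$. The $\mathbf Q_n$-mean of the right side is at most $4a_n^{-1}P_nf^2$, which tends to zero. The second assertion follows. ∎

Let $V\subset U$ be a neighbourhood of $\bar G$ defined by finitely many functions from $\Phi$. The second coordinate of $Z_n$ is $b^{-1}(\hat P_n-P_n)+H_n-H$. So Lemma 4.4 and A give $\mathbf Q_n(Z_n\in V)\to1$.

Since $u$ and $v$ are bounded, expanding the logarithm gives
$$\begin{aligned}a_n^{-1}\log R_n={}&b^{-1}(\hat P_n-P_n)u-\tfrac12\hat P_n(u-P_nu)^2\\&+b^{-1}(P_n^*-\hat P_n)v-\tfrac12P_n^*(v-\hat P_nv)^2+O(b).\end{aligned} \tag{4.7}$$
By Lemma 4.4, applied to $u$, $u^2$, $v$ and $v^2$, this tends in $\mathbf Q_n$-probability to $\frac12Pu^2+\frac12Pv^2=\rho_{0b}^2(\bar G)$. Hence, for every $c>\rho_{0b}^2(\bar G)$,
$$\mathbf P_n(Z_n\in V)\ge e^{-ca_n}\,\mathbf Q_n\big(Z_n\in V,\ R_n\le e^{ca_n}\big)=e^{-ca_n}(1-o(1)).$$
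This proves (4.5), and with it Theorem 2.1. ∎

## 5. Proofs of Theorem 2.2 and Proposition 2.3

**Proof of Theorem 2.2.** Put $t=n/k$, so that $t\to1/\nu$, and use the seminorm $\|h\|^2=\nu^{-1}Pg^2+Pf^2$. Inequality (4.2) becomes
$$(\hat P_ne^{tbg})^k\le\prod_{i=1}^n\exp\{(e^{tbg(X_i)}-1)/t\}.$$
The exponent in $\psi_n$ is now $bf+(e^{tbg}-1-tbg)/t$, and (4.4) holds with $tg^2$ in place of $g^2$. This gives Lemma 4.2. In Lemma 4.3, the Riesz theorem gives the same representation of $\ell$, now with $\nu Pv^2+Pu^2\le r^2$.

For the lower bound, the second product in $R_n$ has $k$ factors. In the conditional use of (4.6), $a_n$ is replaced by $kb^2\to\infty$. The two bootstrap terms in (4.7) are multiplied by $k/n$, so the limit is $\frac12Pu^2+\frac\nu2Pv^2$. The rest is unchanged. ∎

**Proof of Proposition 2.3.** Suppose that $f\in\Phi$ and $Pf^2=\infty$. Put $\phi_M=f\chi(|f|\le M)$ and $u_M=(\phi_M-P\phi_M)/P\phi_M^2$. As $M\to\infty$, we have $P(u_Mf)\to1$ and $Pu_M^2\to0$. Hence each open set $U_l=\{\bar G:G_1f>l\}$, $l=1,2,\dots$, has rate zero. With $Z_n$ as in Section 4, (2.3) provides $n_1<n_2<\cdots$ such that
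$$\mathbf P_{n_l}(Z_{n_l}\in U_l)\ge e^{-a_{n_l}},\qquad(2b_{n_l})^{-1}\ge|H|(S)+2.$$

Partition $S$ into $2n_l$ measurable cells $S_{lj}$ of equal $P$-measure, and put
$$F_l=\Big\{\bar G:\ G_1f\ge l,\ \ \sum_j|G_1(S_{lj})|\ge2\Big\},\qquad F=\bigcup_lF_l.$$
Each $F_l$ is closed, and each open set $\{G_1f<K\}$ meets only finitely many of them. Thus $F$ is closed. On $F$ we have $|G_1|(S)\ge2$, so $\rho_{0b}^2(F)\ge2$ by the Cauchy–Schwarz inequality.

A sample of size $n_l$ misses at least half of the cells, so $\sum_j|(\hat P_{n_l}-P)(S_{lj})|\ge1/2$. Consequently $Z_{n_l}\in U_l$ implies $Z_{n_l}\in F_l$, and
$$\limsup_{n\to\infty}a_n^{-1}\log\mathbf P_n(Z_n\in F)\ge-1.$$
This contradicts (2.4). ∎
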